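# Optimal Triangular Factors of a Hierarchical Sparsity Pattern for the Grid Laplacian

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A preconditioner $M=KK^T$, with $K$ sparse and triangular, is specified by two choices:

1.) the positions of the nonzeros of $K$; and

2.) the values placed in those positions.

In the hierarchical basis preconditioner of Yserentant [15], the positions couple each node to two neighbors on the next coarser grid, and the values are those of linear interpolation. For the 5-point Laplacian $A$ with mesh size $h$, this gives $\kappa(M^{-1}A)=O(\log^2 h^{-1})$.

Greenbaum and Rodrigue [7, Section 3.6] kept these positions and optimized the values numerically. The condition number fell from 4.56 to 3.00 for $h=1/4$, and from 10.59 to 5.27 for $h=1/8$. They left open what happens on finer grids. Their experiment suggests a broader question. *If each node may be coupled, with arbitrary values, to the coarser nodes less than $r$ coarse mesh widths away, how small can the condition number be made?*

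We determine its order, uniformly in $h$ and $r$, for the Dirichlet Laplacian on a uniform dyadic grid in the unit cube of any dimension $d\ge2$. As in [7], nodes on the same level are not coupled to each other. Table 1 gives the answer. Each entry is both an upper and a lower bound, up to a factor depending only on $d$.

| Pattern of $K$ | $d=2$ | $d=3$ | any $d\ge3$ |
|---|---|---|---|
| hierarchical basis pattern, or $r=1$ | $\log^2h^{-1}$ | $h^{-2/3}$ | $h^{-2+4/d}$ |
| radius $r\ge2$ | $1+r^{-2}\log h^{-1}$ | $1+r^{-2}h^{-2/3}$ | $1+r^{-2}h^{-2+4/d}$ |

*Table 1. Order of the Optimal Condition Number.*

Thus, in two dimensions, no choice of values on Yserentant's pattern gains more than a constant factor. Yet a factor with at most six nonzeros per column removes one of the two logarithms, and no bounded radius removes the other.

We now fix notation. Let $\Omega=(0,1)^d$, $h_k=2^{-k}$, and $h=h_L$ with $L\ge2$. Put

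$$N_k=\Omega\cap h_k\mathbb Z^d,\qquad S_k=N_k\setminus N_{k-1},$$

so that $S_k$ consists of the nodes that are new on level $k$. Cut each cube of grid $k$ into the usual $d!$ simplices sharing its diagonal in the direction $(1,\dots,1)$. Let $V_k$ be the space of continuous piecewise linear functions on this triangulation that vanish on $\partial\Omega$. These spaces are nested. For $k\le0$ we take $N_k=\emptyset$ and $V_k=\{0\}$. We write $\phi_{k,x}$ for the nodal basis functions of $V_k$ and $I_k$ for interpolation into $V_k$.

A function $u\in V_L$ is identified with its vector of nodal values. If $A$ is the $(2d+1)$-point Laplacian, then

$$a(u):=\int_\Omega|\nabla u|^2=h^{d-2}u^TAu .$$

The $L^2$ norm is $\|\cdot\|$, and $|f|_Z^2=\sum_{x\in Z}f(x)^2$. The constants in $\lesssim$ and $\asymp$ depend only on $d$. We will often use the standard equivalence

$$\|f\|^2\asymp h_k^d\,|f|_{N_k}^2,\qquad f\in V_k. \tag{1.1}$$

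**Definition.** Let $r\ge1$ be an integer. A nonsingular matrix $K$ belongs to $\mathcal P_r$ if, for every $k$ and every $v\in S_k$, the entry $(K^Tu)(v)$ involves only $u(v)$ and values $u(x)$ with

$$x\in N_{k-1},\qquad |x-v|_\infty<r\,h_{k-1}.$$

It belongs to $\mathcal H$ if the only such $x$ are the endpoints of the edge of triangulation $k-1$ whose midpoint is $v$. For a class $\mathcal P$, let $\kappa(\mathcal P)$ be the infimum of $\kappa((KK^T)^{-1}A)$ over $K\in\mathcal P$, where $\kappa$ is the ratio of largest to smallest eigenvalue.

These matrices are lower triangular when finer nodes are numbered first. The class $\mathcal H\subset\mathcal P_1$ is the one considered in [7]. No assumption is made about signs, row sums, or translation invariance.

One level will play a special role. Define

$$\gamma_k=\begin{cases}L-k+1,& d=2,\\ 2^{(d-2)(L-k)},& d\ge3.\end{cases}$$

Let $k_*$ be the least $k\ge1$ with $4^k\ge\gamma_k$, and put $\Lambda=4^{k_*}$.

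**Lemma 1.** We have $\gamma_{k_*}\le\Lambda\lesssim\gamma_{k_*}$. Moreover, $\Lambda\asymp L$ if $d=2$, and $\Lambda\asymp h^{-2+4/d}$ if $d\ge3$.

Proof: The first statement follows from the minimality of $k_*$ and $\gamma_{k-1}\lesssim\gamma_k$. If $d=2$, then $\Lambda\lesssim\gamma_{k_*}\le L$ and $2\Lambda\ge\gamma_{k_*}+k_*>L$. If $d\ge3$, then $\Lambda^{d/2}\asymp\gamma_{k_*}2^{(d-2)k_*}=h^{2-d}$. □

Up to a constant, $h_{k_*}$ is the critical spacing of Cioranescu and Murat [6], at which a lattice of holes of size $h$ has total capacity of order one. This motivates the definition, but their theory will not be used.

## 2. Theoretical Results.

The classical estimates keep the hierarchical basis fixed and allow only its scaling to vary.

**Theorem (Yserentant [15]).** For $d=2$, the hierarchical basis preconditioner has condition number $O(L^2)$.

**Theorem (Ong [10]).** For $d=3$, the hierarchical basis with a diagonal scaling by levels gives condition number $O(h^{-1})$. No block diagonal scaling by levels gives a smaller order.

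Bases with other interpolation weights were considered by Bank and Xu [1], in connection with incomplete factorization. Bounded condition numbers are achieved by the BPX preconditioner [3] and by wavelet modifications of the hierarchical basis [14], but these are not given by factors in $\mathcal P_r$. Lee, Peng, and Spielman [9] obtain a bounded condition number from a triangular factor with linearly many nonzeros, for any diagonally dominant matrix. There the ordering and the pattern are chosen by the algorithm.

Patterns based on level and distance, which also couple nodes on the same level, are studied by Schäfer, Sullivan, and Owhadi [12]. Their analysis for point values requires an energy space $H^s$ with $s>d/2$, and this excludes our problem. Chen and Hou [5] treat a single coarse level with data averaged over small cubes. Their estimates for the decay of basis functions deteriorate through the same quantity as our $\gamma_k$. We know of no earlier lower bound covering all values on one of the patterns above, and of no earlier factor in $\mathcal P_r$, with $r$ fixed, that attains $O(L)$ in two dimensions.

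We will use the following norm equivalence.

**Theorem (Oswald [11]; see also [2]).** For $u\in V_L$,

$$a(u)\asymp\min\Big\{\sum_{i=1}^Lh_i^{-2}\|u_i\|^2:\ u=\sum_{i=1}^Lu_i,\ u_i\in V_i\Big\}. \tag{2.1}$$

Our main results are the next two theorems. The lower bounds are proved in Section 3 and the upper bounds in Section 4.

**Theorem 1.** The optimal condition numbers for the nearest neighbor patterns satisfy

$$\kappa(\mathcal H)\asymp\kappa(\mathcal P_1)\asymp\begin{cases}L^2,&d=2,\\ h^{-2+4/d},&d\ge3.\end{cases}$$

**Theorem 2.** Suppose that $d=2$ and $r\ge2$, or that $d\ge3$ and $r\ge1$. Then

$$\kappa(\mathcal P_r)\asymp1+\Lambda/r^2 .$$

This order is attained by an explicit $K$ for which systems with matrix $KK^T$ can be solved in $O(h^{-d})$ operations. If $d\le3$, this $K$ has $O(h^{-d})$ nonzeros. If $d=r=2$, it has at most six nonzeros per column.

The radius needed for a bounded condition number is therefore of order $\sqrt{\log h^{-1}}$ in two dimensions and $h^{-1/3}$ in three.

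To bound $\kappa(\mathcal H)$ from below, Greenbaum and Rodrigue solved a convex problem in which only the pattern of the product $KK^T$ is prescribed. That relaxation cannot detect the growth in Theorem 1.

**Theorem 3.** Let $d=2$. There is a positive definite $M$ with $\kappa(M^{-1}A)\lesssim1$ whose nonzeros lie in positions where $KK^T$ can be nonzero for $K\in\mathcal H$.

Proof: Take the usual two-level form

$$u^TMu=a(I_{L-1}u)+|u-I_{L-1}u|_{S_L}^2 .$$

It couples only nodes lying on a common edge of triangulation $L-1$, and these all occur in the column of $K$ belonging to the midpoint of that edge. The triangle inequality gives $a(u)\lesssim u^TMu$. Conversely, $u^TMu$ is a sum of squares, each a fixed combination of at most four differences of $u$ along fine grid edges. Each edge is used a bounded number of times, so $u^TMu\lesssim a(u)$. □

We also record a consequence of (2.1).

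**Lemma 2.** Let $u=\sum u_i$ attain the minimum in (2.1). Put $\mu_i=\|u_i\|/h_i$ and

$$G(x)=\sum_{i:\,x\in N_i}h_i^{d-2}u_i(x)^2 .$$

Then $\sum_{x\in N_L}G(x)\asymp\sum_i\mu_i^2\asymp a(u)$, and

$$h_j^{d-2}\Big(\sum_{i>j}|u_i(x)|\Big)^2\le2\gamma_j\,G(x),\qquad x\in N_j. \tag{2.2}$$

Proof: The first statement is (1.1) and (2.1). The second is the Cauchy–Schwarz inequality, since $\sum_{i=j+1}^L(h_j/h_i)^{d-2}\le2\gamma_j$. □

## 3. Lower Bounds for the Laplacian.

Write $M(u)=|K^Tu|_{N_L}^2$. In this section $K$ is scaled so that

$$a(u)\le M(u)\le\kappa\,a(u),\qquad u\in V_L,$$

where $\kappa$ is its condition number. The entries of $K^Tu$ on $N_k$ depend only on the values of $u$ on $N_k$. By back substitution, $u$ is uniquely determined by its values on $N_k$ and the entries of $K^Tu$ on $N_L\setminus N_k$, and these data may be prescribed freely.

### 3.1. Factors of Radius $r$.

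**Lemma 3.** For every $d\ge2$, $r\ge1$, and $K\in\mathcal P_r$, we have $\kappa\gtrsim\Lambda/r^2$.

Proof: Let $k=k_*$ and $D=rh_k$, and partition $\mathbb R^d$ into half-open cubes $\omega$ of side $D$. Let $u$ be the single nodal basis function of $V_1$. For each cube define $f_\omega,g_\omega\in V_L$ by

$$\begin{aligned}
f_\omega&=0 &&\text{on }N_k, &\qquad K^Tf_\omega&=1_\omega K^Tu &&\text{on }N_L\setminus N_k,\\
g_\omega&=1_\omega u &&\text{on }N_k, &\qquad K^Tg_\omega&=0 &&\text{on }N_L\setminus N_k.
\end{aligned}$$

By uniqueness, $u=\sum_\omega(f_\omega+g_\omega)$.

Let $f$ be either $f_\omega$ or $g_\omega$. If $f(v)\ne0$ at a node $v\notin\omega$, then $v\in S_j$ for some $j>k$ and $(K^Tf)(v)=0$. Hence $f$ is nonzero at a coarser node within distance $rh_{j-1}$ of $v$. Repeating this step, we reach $\omega$ after a total distance less than $r(h_k+h_{k+1}+\cdots)=2D$. The support of $f$ thus lies within $2D+h\le3D$ of $\omega$.

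These supports have bounded overlap, and the Friedrichs inequality gives $\|f\|^2\lesssim D^2a(f)\le D^2M(f)$. Therefore

$$\|u\|^2\lesssim D^2\sum_\omega\big(M(f_\omega)+M(g_\omega)\big). \tag{3.1}$$

Since $K^Tf_\omega$ vanishes on $N_k$, we have $\sum_\omega M(f_\omega)\le M(u)\le\kappa\,a(u)$.

The function $g_\omega$ minimizes $M$ among all functions with its values on $N_k$. We compare it with

$$g=\sum_{x\in\omega\cap N_k}u(x)\chi_x,\qquad \chi_x=\begin{cases}\gamma_k^{-1}\sum_{i=k}^L\phi_{i,x},&d=2,\\ \phi_{L,x},&d\ge3,\end{cases}$$

which has the same values on $N_k$. In both cases (1.1) and (2.1) give

$$a(g)\lesssim\gamma_k^{-1}h_k^{d-2}\,|u|^2_{\omega\cap N_k}.$$

As $M(g_\omega)\le M(g)\le\kappa\,a(g)$, it follows that $\sum_\omega M(g_\omega)\lesssim\kappa\gamma_k^{-1}h_k^{-2}\|u\|^2$.

Finally, $a(u)\asymp\|u\|^2\asymp1$, so (3.1) becomes

$$1\lesssim\kappa r^2\big(h_k^2+\gamma_k^{-1}\big).$$

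By Lemma 1 the right-hand side is of order $\kappa r^2/\Lambda$. □

Since $\kappa\ge1$, this proves the lower bound in Theorem 2. It also proves the lower bound in Theorem 1 for $d\ge3$.

### 3.2. Factors of Radius One in Two Dimensions.

Here there is a second obstruction: the nodes on a coarse grid line receive no information from either side of it. The test function below is of the kind used in lower bounds for substructuring methods [4].

**Lemma 4.** For $d=2$ and every $K\in\mathcal P_1$, we have $\kappa\gtrsim L^2$.

Proof: We may assume that $L$ is large. Let $c=(\frac12,\frac12)$, and call the four open segments running from $c$ to $\partial\Omega$ in the coordinate directions the *arms*. The entry $(K^Tu)(c)$ involves only $u(c)$. If $v$ lies on an arm, then $(K^Tu)(v)$ involves only $u(c)$ and values on that same arm.

With $s=\lfloor L/2\rfloor$, take

$$u=\sum_{i=1}^{s}\phi_{i,c}-\sum_{i=s+1}^{2s}\phi_{i,c}.$$

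Then $u(c)=0$, and $a(u)\lesssim L$ by (2.1). If $e_1,e_2$ are the coordinate vectors and $2^{-s}\le t\le2^{-s/2}$, then

$$u(c+te_1)=\sum_{i=1}^s(1-2^it)_+\ge s/2-3. \tag{3.2}$$

Define $\tilde u$ by setting $K^T\tilde u=K^Tu$ on the right arm and $K^T\tilde u=0$ at all other nodes. By induction on the level, $\tilde u$ vanishes at $c$ and on the upper arm, and equals $u$ on the right arm. Also

$$a(\tilde u)\le M(\tilde u)\le M(u)\le\kappa\,a(u)\lesssim\kappa L .$$

For $1\le j<1/(2h)$, consider the grid path from $c+jhe_1$ through $c+jh(e_1+e_2)$ to $c+jhe_2$. It has $2j$ edges, and different paths are disjoint. Since $a(\tilde u)$ is the sum of the squared differences along all grid edges, the Cauchy–Schwarz inequality and (3.2) give

$$a(\tilde u)\ge\sum_j\frac{u(c+jhe_1)^2}{2j}\gtrsim L^2\sum_{2^{-s}\le jh\le2^{-s/2}}\frac1j\gtrsim L^3 .$$

Hence $\kappa\gtrsim L^2$. □

## 4. Preconditioners That Attain the Bounds.

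All of our factors treat the levels up to $k_*$ as a single level. Put $Z_{k_*}=N_{k_*}$, and $Z_k=S_k$ for $k_*<k\le L$. These sets partition $N_L$.

We will choose weights $w_k>0$ and linear maps $B_k:V_L\to V_k$ such that $B_ku$ depends only on the values of $u$ on $N_k$. With $B_{k_*-1}=0$, we define $K$ by $K^Tu=w_k^{1/2}\xi_k$ on $Z_k$, where

$$\xi_k=(u-B_{k-1}u)\big|_{Z_k}.$$

Thus

$$M(u)=\sum_{k=k_*}^Lw_k|\xi_k|_{Z_k}^2 . \tag{4.1}$$

### 4.1. Factors with the Hierarchical Basis Pattern.

Take $B_k=I_k$ for $k\ge k_*$, and $w_k=h_k^{d-2}$. Then $K\in\mathcal H$. This is the usual hierarchical basis, stopped at level $k_*$, with a diagonal matrix on that level. Its analysis is standard.

The functions $I_{k_*}u$ and $(I_k-I_{k-1})u$, $k>k_*$, add up to $u$. Their values on $N_k$ are $\xi_k$ on $Z_k$ and zero elsewhere. So $a(u)\lesssim M(u)$, by (1.1) and (2.1).

For the converse, use the decomposition of Lemma 2. For $k>k_*$ the operator $I_k-I_{k-1}$ annihilates $V_{k-1}$, and hence

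$$w_k|\xi_k|^2_{Z_k}\lesssim h_k^{d-2}\Big|\sum_{i\ge k}u_i\Big|^2_{N_k}\lesssim\gamma_k\,a(u).$$

The term with $k=k_*$ is at most a constant times

$$\Lambda\Big\|\sum_{i\le k_*}u_i\Big\|^2+\gamma_{k_*}a(u)\lesssim\Lambda\,a(u).$$

The condition number is therefore $\lesssim\Lambda+\sum_{k>k_*}\gamma_k$. This is $O(L^2)$ for $d=2$ and $O(\Lambda)$ for $d\ge3$. Theorem 1 is now proved, as is Theorem 2 for $d\ge3$ and $r<8$.

### 4.2. Factors of Larger Radius.

In two dimensions, linear interpolation uses the value at a coarse node again on every finer level. This is the source of the sum of the $\gamma_k$ above. We will instead predict each level almost entirely from the nodes that were new on the previous level, so that every value is used with full weight on only two levels. Older nodes retain a small weight, of order $1/\gamma_k$, which keeps the prediction from drifting away from them.

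If $d=2$ and $2\le r<8$, put $\rho=1$. If $r\ge8$, let $\rho$ be the largest power of two with $2\rho\le r$. In both cases $\rho\asymp r$. Let $\nu\ge16$ be a constant, depending only on $d$, that will be fixed in Lemma 5. Let $\rho_k$ be the largest power of two such that

$$\rho_k\le\rho,\qquad\rho_k^2\le16(1+\gamma_k/\nu).$$

Either all $\rho_k$ equal 1, or all are at least 4. Define

$$m_k=k-\log_2\rho_k,\qquad\eta_k=2^{-m_k}=\rho_kh_k,\qquad X_k=N_{m_k}.$$

The $\rho_k$ are nonincreasing, and for a constant $C$ independent of $\nu$,

$$1\le m_{k+1}-m_k\le C,\qquad \rho_k^2\le32\gamma_k,\qquad\gamma_k/\rho_k^2\le\nu+\gamma_k/\rho^2 . \tag{4.2}$$

Next we define a local projection $Q_ku\in V_{m_k}$, in the spirit of Scott and Zhang [13], by giving its values at the nodes $z\in X_k$. If $\rho_k\ge4$, let $Y_k$ be the set of $y\in h_k\mathbb Z^d\setminus2h_k\mathbb Z^d$ with all coordinates in $[0,\eta_k/4]$, and put

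$$(Q_ku)(z)=\frac1{\#Y_k}\sum_{y\in Y_k}\frac{3u(z+y)-u(z+3y)}2 . \tag{4.3}$$

If $\rho_k=1$, put $(Q_ku)(z)=u(z)$ for $z\in S_k$, and

$$(Q_ku)(z)=u(z-h_ke_1)+u(z+h_ke_2)-u(z-h_ke_1+h_ke_2),\qquad z\in N_{k-1}. \tag{4.4}$$

In either case $Q_k$ has three properties:

(a) $Q_ku$ depends only on the values of $u$ on $S_k$.

(b) $Q_kf=f$ for $f\in V_{m_k-1}$.

(c) $\|Q_ku\|^2\lesssim h_k^d\,|u|^2_{S_k}$.

For (a), note that every sample point in (4.3) or (4.4) is an interior node with a coordinate that is an odd multiple of $h_k$. For (b), the segment from $z$ to $z+3y$ lies in one simplex of triangulation $m_k$. The three points in (4.4) are the edge midpoints of one triangle of triangulation $k-1$ having $z$ as a vertex. Property (c) follows from (1.1) and the Cauchy–Schwarz inequality, because $\#Y_k\asymp\rho_k^d$ and each sample point is used a bounded number of times.

For $d=2$, let $\nu_k=\gamma_k+\nu$, so that $\nu_{k-1}=\nu_k+1$, and let $\theta_k=1/\nu_{k-1}$. For $d\ge3$, let $\theta_k=0$. The preconditioner is (4.1) with

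$$B_k=(1-\theta_k)Q_k+\theta_kI_{m_k},\qquad w_k=h_k^{d-2}/\rho_k^2=h_k^d/\eta_k^2,\qquad k_*\le k\le L. \tag{4.5}$$

For $v\in S_{k+1}$, the value $(B_ku)(v)$ involves only nodes of $N_k$ at distance less than $2\eta_k\le rh_k$ from $v$. Hence $K\in\mathcal P_r$.

When $\rho=1$, the value $(B_ku)(v)$ is the mean of $B_ku$ at the two endpoints of the edge through $v$. At most one endpoint lies in $N_{k-1}$ and requires (4.4). The column of $v$ then has at most six nonzeros.

In general that column has $O(\rho_k^d)$ nonzeros. By (4.2), the total is $O(\sum_k2^{dk}\gamma_k^{d/2})$, which is $O(h^{-d})$ for $d\le3$. In every dimension $B_ku$ can be evaluated on $S_{k+1}$ in $O(2^{dk})$ operations. Back substitution with $K^T$, and the transposed algorithm for $K$, therefore take $O(h^{-d})$ operations.

Theorem 2 now follows from the next two lemmas.

### 4.3. The Largest Eigenvalue of $M^{-1}A$.

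**Lemma 5.** For a suitable $\nu$ depending only on $d$, the preconditioner (4.5) satisfies $a(u)\lesssim M(u)$.

Proof: Until $\nu$ is fixed, all constants are independent of it. Put

$$b_k=B_ku,\qquad g_k=b_k-b_{k-1}\in V_{m_k},\qquad q_k=Q_k\xi_k,$$

$$\alpha_k^2=w_k|\xi_k|^2_{Z_k},\qquad\beta_k=\|g_k\|/\eta_k .$$

Then $M(u)=\sum\alpha_k^2$. Since $b_{k-1}\in V_{m_k-1}$, properties (a)–(c) give

$$Q_ku=b_{k-1}+q_k,\qquad\eta_k^{d-2}|q_k|^2_{X_k}\asymp\eta_k^{-2}\|q_k\|^2\lesssim\alpha_k^2 . \tag{4.6}$$

The $m_k$ are distinct. Applying (2.1) to $b_L=\sum g_k$ and to $u-b_L$, we get

$$a(u)\lesssim\sum_k\beta_k^2+h^{d-2}|u-b_L|^2_{N_L}. \tag{4.7}$$

We must bound both terms by $M(u)$.

For $x\in Z_j$, let $\tau(x)$ be the first $k$ with $j\le k\le L$ and $x\in X_k$. If there is none, let $\tau(x)=L+1$. Thus, for $k_*\le k\le L$, we have $x\in X_k$ exactly when $k\ge\tau(x)$. Because the $\rho_k$ are nonincreasing, $\tau(x)\le j+\log_2\rho_j$. Define

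$$t(x)=(u-b_{\tau(x)-1})(x)=\xi_j(x)-\sum_{j\le k<\tau(x)}g_k(x).$$

If $k\ge j$ and some $x\in Z_j$ has $\tau(x)>k$, then $m_k<j$. In that case $g_k\in V_j$, and (1.1) gives

$$w_j|g_k|^2_{Z_j}\lesssim\eta_j^{-2}\|g_k\|^2\le4^{-(k-j)}\beta_k^2 .$$

So $w_j^{1/2}|t|_{Z_j}\lesssim\alpha_j+\sum_{k\ge j}2^{-(k-j)}\beta_k$. By Young's inequality for convolutions,

$$E:=\sum_jw_j|t|^2_{Z_j}\lesssim M(u)+\sum_k\beta_k^2 . \tag{4.8}$$

*The case $d\ge3$.* Take $\nu=16$. Here $g_k=q_k$, so $\beta_k\lesssim\alpha_k$ and $E\lesssim M(u)$. On $N_L$ we have

$$u-b_L=t-\sum_k1_{X_k}q_k .$$

By (4.2), $h^{d-2}\le32w_j$ for every $j$, and so $h^{d-2}|t|^2_{N_L}\le32E$. By (4.6),

$$h^{d-2}|q_k|^2_{X_k}\lesssim(h/\eta_k)^{d-2}\alpha_k^2\le2^{-(L-k)}\alpha_k^2 .$$

The triangle and Cauchy–Schwarz inequalities now bound the last term of (4.7) by a constant times $M(u)$.

*The case $d=2$.* Put $p_k=(u-b_k)/\nu_k$. At a node $x\in X_k$, (4.5) and (4.6) give

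$$u-b_k=(1-\theta_k)(u-b_{k-1}-q_k),\qquad 1-\theta_k=\nu_k/\nu_{k-1}.$$

Consequently, at such a node,

$$q_k=\nu_{k-1}(p_{k-1}-p_k),\qquad g_k=q_k+p_k . \tag{4.9}$$

The first identity implies

$$2q_kp_k\le\nu_{k-1}(p_{k-1}^2-p_k^2)=\nu_{k-1}p_{k-1}^2-\nu_kp_k^2-p_k^2 .$$

Since $-2q_kp_k\le\frac12p_k^2+2q_k^2$, we obtain

$$\nu_kp_k^2+\tfrac12p_k^2\le\nu_{k-1}p_{k-1}^2+2q_k^2 .$$

Summing from $k=\tau(x)$ to $L$ yields

$$\frac{(u-b_L)(x)^2}{\nu_L}+\frac12\sum_{k\ge\tau(x)}p_k(x)^2\le\frac{t(x)^2}{\nu_{\tau(x)-1}}+2\sum_{k\ge\tau(x)}q_k(x)^2 . \tag{4.10}$$

This also holds, with empty sums, when $\tau(x)=L+1$.

Let $x\in Z_j$. We have $\rho_j^2\le16\nu_j/\nu\le\nu_j$, and hence $\log_2\rho_j\le\nu_j/2$. It follows that

$$\frac1{\nu_{\tau(x)-1}}\le\frac2{\nu_j}\le\frac{32}{\nu}\,w_j .$$

Summing (4.10) over all $x$ and using (4.6), we find

$$\frac{|u-b_L|^2_{N_L}}{\nu_L}+\frac12\sum_k|p_k|^2_{X_k}\le\frac{32}{\nu}E+C\,M(u). \tag{4.11}$$

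The second identity in (4.9) gives $\beta_k^2\lesssim\alpha_k^2+|p_k|^2_{X_k}$. Together with (4.8) and (4.11), this shows that

$$\sum_k\beta_k^2\le C'M(u)+\frac{C'}{\nu}\sum_k\beta_k^2 ,$$

where $C'$ does not depend on $\nu$. Fix $\nu=\max(16,2C')$. Then $\sum\beta_k^2\lesssim M(u)$, and so $E\lesssim M(u)$. Since $\nu_L=\nu+1$, (4.11) bounds the last term of (4.7) as well. □

For the six-point factor, $\rho=1$ and $\tau(x)=j$ on $Z_j$. Then $E=M(u)$, the last step is unnecessary, and $\nu=16$ may be used.

### 4.4. The Smallest Eigenvalue of $M^{-1}A$.

**Lemma 6.** With $\nu$ fixed as above, the preconditioner (4.5) satisfies $M(u)\lesssim(1+\Lambda/\rho^2)\,a(u)$.

Proof: Use the decomposition of Lemma 2, with $u_i=0$ for $i\le0$, and put $u^{(k)}=\sum_{i\ge m_k}u_i$. Since $B_k$ reproduces $V_{m_k-1}$,

$$\xi_{k+1}=u^{(k)}-B_ku^{(k)}\quad\text{on }Z_{k+1},\qquad k_*\le k<L.$$

By (1.1), property (c), and $\eta_{k+1}\asymp\eta_k$,

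$$w_{k+1}|B_ku^{(k)}|^2_{Z_{k+1}}\lesssim\eta_k^{-2}\|B_ku^{(k)}\|^2\lesssim w_k|u^{(k)}|^2_{Z_k}+\theta_k^2|u^{(k)}|^2_{X_k}.$$

The last term is present only when $d=2$. Define $F_{k_*}=\sum_i|u_i|$, and $F_j=\sum_{i\ge m_{j-1}}|u_i|$ for $j>k_*$. Then

$$M(u)\lesssim\sum_jw_j|F_j|^2_{Z_j}+\sum_k\theta_k^2|u^{(k)}|^2_{X_k}. \tag{4.12}$$

By (4.2) and Lemma 1,

$$\gamma_j/\rho_j^2\lesssim1+\Lambda/\rho^2\quad(j\ge k_*),\qquad\eta_{k_*}^{-2}=\Lambda/\rho_{k_*}^2\lesssim1+\Lambda/\rho^2 . \tag{4.13}$$

Consider first the terms of $F_j$ with $i\le j$. For these, (1.1) gives

$$w_j^{1/2}|u_i|_{Z_j}\lesssim\|u_i\|/\eta_j=2^{m_j-i}\mu_i .$$

When $j>k_*$, only indices $i\ge m_j-C$ occur. As the $m_j$ are distinct, Young's inequality bounds their total contribution to (4.12) by a constant times $\sum\mu_i^2\asymp a(u)$. When $j=k_*$, the contribution is $\lesssim\eta_{k_*}^{-2}\sum\mu_i^2$, which is covered by (4.13).

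For the terms with $i>j$, (2.2) gives

$$w_j\Big(\sum_{i>j}|u_i(x)|\Big)^2\le2\,(\gamma_j/\rho_j^2)\,G(x),\qquad x\in Z_j .$$

The sets $Z_j$ are disjoint, so each $G(x)$ is counted once. By (4.13) and Lemma 2, these terms contribute $\lesssim(1+\Lambda/\rho^2)\,a(u)$.

It remains to bound the last sum in (4.12) for $d=2$. Fix $x$, and consider those $k$ with $x\in X_k$. The value $u^{(k)}(x)$ is the sum of the first $\ell_k=L-m_k+1$ terms of the sequence $u_L(x),u_{L-1}(x),\dots$, and $x\in N_i$ for each of these terms. The $\ell_k$ are distinct. Moreover $\ell_k=\gamma_k+\log_2\rho_k\le2\nu_k$, so $\theta_k\le2/\ell_k$. Hardy's inequality [8],

$$\sum_\ell\Big(\frac{c_1+\cdots+c_\ell}{\ell}\Big)^2\le4\sum_\ell c_\ell^2,$$

therefore gives

$$\sum_{k:\,x\in X_k}\theta_k^2\,u^{(k)}(x)^2\le16\,G(x).$$

Summing over $x$ gives a bound of order $a(u)$. □

## 5. Conclusions.

For the 5-point Laplacian, the gains found in [7] by optimizing the hierarchical basis factor are limited to a constant factor, and the convex lower bound computed there stays bounded as the grid is refined. The two logarithms in Yserentant's estimate have different causes. One arises because coarse grid lines are decoupled from their surroundings, and it disappears at radius two. The other reflects the small capacity of a point, and it decreases only as $r^{-2}$. In three dimensions the best order on the hierarchical basis pattern is $h^{-2/3}$, compared with $h^{-1}$ for the full hierarchical basis, and no bounded radius improves the exponent.

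By spectral equivalence, the same orders hold for diffusion operators on these grids, with constants that also depend on the ratio of the upper and lower bounds for the coefficient. We have not estimated the constants or tested the new factors numerically, so we make no claim about the grid sizes at which they become preferable. It also remains open what the optimal orders are when nodes on the same level may be coupled, since the support argument of Lemma 3 then fails.
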